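# Limits of Uniformly Hyper-Efficient Bayes Inference on the Circle, With and Without Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the speed of Bayes inference in a circular location family, with known error density and uniform prior, is due to singularities. For a nonincreasing sequence $\varepsilon_n$, we show that 1) some density of finite entropy has a posterior consistent at rate $\varepsilon_n$ if and only if $\sum n^{-2}\log(1/\varepsilon_n)<\infty$, and 2) each such rate is attained by a continuous density arbitrarily close to a von Mises density, and by a rearrangement of any given nonconstant density. For densities of infinite entropy we find the threshold, with its sharp constant, for the rates attainable by rearrangement. In particular, we determine the supremum of the attainable exponential rates.

## 1 Introduction

Bayes procedures can converge much faster than $n^{-1/2}$ when a density is not smooth. Ibragimov and Has'minskii (1981, Chapter VI) give the classical theory for power singularities. Nordman, Vardeman, and Bingham (2009) consider circular densities proportional to $|x-\mu|^{-\alpha}$, for which the rate is $n^{-1/(1-\alpha)}$ uniformly in $\mu$. They contrast these with von Mises densities, attribute the difference to the singularities, and leave open how far the phenomenon extends. This suggests a question. *At what speed do singularities become necessary, and how much can singularities of a given strength contribute?* To separate the heights of a density from its shape, we fix the heights and allow them to be rearranged around the circle.

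Here we answer the question. For densities of finite entropy, which include both families just mentioned, the possible rates $\varepsilon_n$ are exactly those with $\sum n^{-2}\log(1/\varepsilon_n)<\infty$, and none of them requires an unbounded density (Proposition 2). So $\exp(-n/\log^{1.01}n)$ is possible with a continuous density, while $\exp(-n/\log n)$ is impossible for every density of finite entropy. The impossibility extends to every iid model with a scalar parameter and finite Kullback–Leibler divergences from a fixed distribution (Proposition 1). When the entropy is infinite, the heights do matter. A truncated entropy then decides which rates a rearrangement can attain, apart from one boundary case (Proposition 3).

Earlier results on rates mostly concern a specified shape. Compton and Valiant (2025) show that the Hellinger two-point bound is nearly attained for unimodal densities, and Wang and Gao (2026) study its adaptive attainment under symmetry and log-concavity. Compton and Valiant also show, using a randomly patterned density that depends on $n$, that the bound can be far from attainable in general. Our densities have random patterns too, but each must serve for all $n$ at once. The closest ideas come from information theory. Inequality (4) below adapts the converse for priority encoding and multilevel diversity coding (Albanese et al., 1996; Roche, Yeung, and Hau, 1997). For Gaussian channels of unknown noise level, Köken and Tuncel (2017) use layered codes and show that exponentially decaying distortion requires infinite energy; see also Baniasadi and Tuncel (2019). In those problems the encoder can be designed freely, whereas here the parameter acts only by rotating one density, whose heights may be prescribed. We know of no earlier characterization of the attainable rates in this setting.

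## 2 Circular Location Families, Their Rearrangements, and the One-Sample Inference Problem

We take the circle to be $\mathbb T=[0,1)$ with addition modulo 1, and write $\|x\|$ for the distance from $x$ to 0. Let
$$X_i=\mu+Z_i,$$
where the $Z_i$ are iid with known density $f$. Under a uniform prior, the posterior $\Pi_n$ has density proportional to $\prod_{i\le n}f(X_i-\theta)$.

Throughout, $b$ denotes a sequence $0=b_0\le b_1\le b_2\le\cdots$. We say that $f$ **attains** $b$, or the rate $e^{-b_n}$, if
$$\Pi_n\{\theta:\|\theta-\mu\|>e^{-b_n}\}\xrightarrow{P}0 .$$
The left side is a function of the $Z_i$ alone, so the convergence is automatically uniform in $\mu$. We measure the cost of $b$ by
$$B(N)=\sum_{n=1}^N\frac{b_n-b_{n-1}}{n}=\sum_{n=1}^{N-1}\frac{b_n}{n(n+1)}+\frac{b_N}{N}. \tag{1}$$
This is bounded in $N$ if and only if
$$\sum_n b_n/n^2<\infty. \tag{2}$$

A density $g$ is a **rearrangement** of $f$ if $\{g>y\}$ and $\{f>y\}$ have equal Lebesgue measure for every $y$. We say that $f$ has **finite entropy** if $D(f)=\int f\log f<\infty$. Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,1)$, let $F(x)=\int_0^xf^*$, and put
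$$Q(u)=\log^+f^*(F^{-1}(u)),\qquad G(s)=\int_{1/s}^1Q(u)\,du\quad(s\ge1).$$
Then $Q$ is nonincreasing, and $Q(U)$ is distributed as $\log^+f(Z_1)$ when $U$ is uniform. So $G(s)$ is a truncated entropy, omitting the highest values of $f$ that together carry probability $1/s$. It is unchanged by rearrangement, and $G(s)\to\infty$ exactly when $D(f)=\infty$.

The following observation lets us pass between posteriors and (possibly randomized) estimators.

**Lemma 1** *Let $\mu$ be uniform. If some estimators satisfy $P(\|\hat\mu_n-\mu\|>e^{-b_n}/2)\to0$, then $f$ attains $b$. If $f$ attains $b$, then a draw $\tilde\mu_n$ from $\Pi_n$ satisfies $P(\|\tilde\mu_n-\mu\|>e^{-b_n})\to0$.*

**Proof.** Given the data, $\mu$ and $\tilde\mu_n$ are iid. Hence
$$\mathrm E\,\Pi_n\{\|\theta-\mu\|>\varepsilon\}=P(\|\tilde\mu_n-\mu\|>\varepsilon)\le2P(\|\hat\mu_n-\mu\|>\varepsilon/2),$$
which gives both assertions. ■

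## 3 A Universal Limit on Hyper-Efficiency

In this section $\{P_\theta:0\le\theta<1\}$ is any measurable family of distributions on a standard Borel space, and $X_1,X_2,\ldots$ are iid $P_\theta$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $R$ for a fixed distribution. The idea is that a digit of $\theta$ to be learned from $m$ observations uses up a share of order $1/m$ of the information in one observation, and these shares add.

**Lemma 2** *Suppose $\bar D=\int_0^1D(P_\theta\|R)\,d\theta<\infty$. Let $\theta$ be uniform, and suppose estimators satisfy $P(\|\hat\theta_n-\theta\|\le e^{-b_n})\ge p$ for $n_0\le n\le N$. If $M\ge2$ is an integer with $p_M=p-2/M-\log2/\log M>0$, then*
$$B(N)\le\bar D/p_M+b_{n_0}+2\log M. \tag{3}$$

**Proof.** Let $\xi_1,\xi_2,\ldots$ be the base-$M$ digits of $\theta$. Write $W_j=(\xi_1,\ldots,\xi_j)$ and $X^n=(X_1,\ldots,X_n)$, and define
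$$T_j(n)=\mathrm E\,D(P_{X^n|W_j}\|R^{\otimes n}),\qquad T_j(0)=0.$$
By the chain rule,
$$T_j(n+1)-T_j(n)=\mathrm E\,D(P_{X_{n+1}|X^n,W_j}\|R).$$
By convexity of divergence and exchangeability, these increments are nondecreasing in $n$ and at most $\bar D$. So $T_j(n)/n$ is nondecreasing and lies in $[0,\bar D]$. (This is a form of the inequality of Han, 1978.) Also, $T_j(n)-T_{j-1}(n)$ is the conditional mutual information $I(\xi_j;X^n|W_{j-1})$. Thus, for positive integers $m_0\le m_1\le\cdots\le m_J$,
$$\sum_{j=1}^J\frac{I(\xi_j;X^{m_j}|W_{j-1})}{m_j}\le\sum_{j=1}^J\left\{\frac{T_j(m_j)}{m_j}-\frac{T_{j-1}(m_{j-1})}{m_{j-1}}\right\}\le\bar D. \tag{4}$$

Put $L=\log M$ and $\nu(t)=\min\{n:b_n\ge t\}$ for $0<t\le b_N$, so that $B(N)=\int_0^{b_N}dt/\nu(t)$. Take $m_j=\nu((j+1)L)$ whenever $(j+1)L\le b_N$. Let $\mathcal J$ be the set of $j\ge1$ with $b_{n_0}<(j+1)L\le b_N$.

For $j\in\mathcal J$ we have $n_0<m_j\le N$, so $\|\hat\theta_{m_j}-\theta\|\le M^{-j-1}$ with probability at least $p$. The probability that $\theta$ is within $M^{-j-1}$ of a multiple of $M^{-j}$ is $2/M$. Hence the $j$th digit of $\hat\theta_{m_j}$ equals $\xi_j$ with probability at least $p-2/M$. Since $\xi_j$ is uniform and independent of $W_{j-1}$, Fano's inequality gives
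$$I(\xi_j;X^{m_j}|W_{j-1})\ge(p-2/M)L-\log2=p_ML.$$
The intervals $[(j+1)L,(j+2)L)$, $j\in\mathcal J$, cover $(b_{n_0}+2L,b_N]$, and $\nu\ge1$ is nondecreasing. Therefore $\sum_{j\in\mathcal J}L/m_j\ge B(N)-b_{n_0}-2L$, and (3) follows from (4). ■

**Proposition 1** *Suppose $D(P_\theta\|R)<\infty$ for every $\theta$, and that (2) fails. Then for any estimators,*
$$\liminf_{n\to\infty}\int_0^1P_\theta(\|\hat\theta_n-\theta\|\le e^{-b_n})\,d\theta=0 .$$
*In particular, $\liminf_nP_\theta(\|\hat\theta_n-\theta\|\le e^{-b_n})=0$ for almost every $\theta$.*

**Proof.** Suppose the integral is at least $2p>0$ for all $n\ge n_0$. Choose $C$ so that $\{\theta:D(P_\theta\|R)>C\}$ has measure at most $p$, and replace $P_\theta$ by $R$ on this set. The new family has $\bar D\le C$ and success probabilities at least $p$. Lemma 2, with $M$ large, then shows that $B$ is bounded, a contradiction. The last assertion follows from Fatou's lemma. ■

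## 4 Hyper-Efficiency Without Singularities

We return to the circle and show that nothing beyond (2) is required.

**Proposition 2** *The following are equivalent.*

*(a) The series (2) converges.*

*(b) Some density of finite entropy attains $b$.*

*(c) Every nonconstant density has a rearrangement that attains $b$.*

*(d) For every von Mises density $\phi(x)\propto\exp(\kappa\cos2\pi x)$ with $\kappa>0$, and every $\epsilon>0$, the sequence $b$ is attained by a positive, continuous, symmetric density $g$ that is infinitely differentiable except possibly at 0 and has $\sup|g-\phi|<\epsilon$.*

The constructions here and in Section 5 place finer and finer patterns on a sequence of disjoint arcs. Given $\lambda>1$, put
$$n_k=\lceil\lambda^k\rceil,\qquad\beta_k=b_{n_{k+1}}+\sqrt{n_k},\qquad h_k=e^{-\beta_k},\qquad\Delta_k=\beta_k-\beta_{k-1}. \tag{5}$$
The $k$th pattern will improve an accuracy of order $h_{k-1}$ to one of order $h_k$, once $n\ge n_k$. Call $g$ *aperiodic* if no nontrivial rotation leaves it unchanged almost everywhere. Write $Z^n+\delta=(Z_1+\delta,\ldots,Z_n+\delta)$.

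**Lemma 3** *Let the $Z_i$ have an aperiodic density $g$, and let $\eta_k\to0$. Suppose that for all large $k$ and all $n\ge n_k$ there is a Borel set $A_{k,n}\subset\mathbb T^n$ with*
$$P(Z^n+\delta\notin A_{k,n})\le\eta_k\frac{n_k}{n}\qquad\text{for }|\delta|\le h_k/8, \tag{6}$$
$$P(Z^n+\delta\in A_{k,n})\le\eta_k\frac{n_k}{n}\,\frac{h_k}{h_{k-1}}\qquad\text{for }2h_k<|\delta|\le5h_{k-1}. \tag{7}$$
*Then $g$ attains $b$.*

**Proof.** Fix a large $k_1$. The map from $\mu$ to the law of $X_1$ is injective and weakly continuous on a compact set, so a minimum distance estimator is consistent. With probability tending to 1, it is within $2h_{k_1-1}$ of $\mu$.

Let $n_k\le n<n_{k+1}$, and let $\Gamma_j$ be a grid of $\lceil4/h_j\rceil$ equally spaced points. For $j=k_1,\ldots,k$ in turn, replace the current estimate by the first $\theta\in\Gamma_j$ that is within $3h_{j-1}$ of it and has $X^n-\theta\in A_{j,n}$, if there is one.

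Suppose the current estimate is within $2h_{j-1}$ of $\mu$. The new one is then within $2h_j$ of $\mu$ unless one of two events occurs:

- the grid point nearest to $\mu$ fails the test;
- some grid point with $2h_j<\|\theta-\mu\|\le5h_{j-1}$ passes it.

These events do not involve the current estimate, and there are at most $51h_{j-1}/h_j$ points of the second kind. By (6) and (7), the final error exceeds $2h_k$ with probability at most
$$o(1)+52\sum_{j=k_1}^k\eta_jn_j/n .$$
This tends to 0, because $\eta_j\to0$ and the $n_j$ grow geometrically. Since $4h_k\le e^{-b_n}$ for large $k$, Lemma 1 applies. ■

Both constructions use the same layout. Given summable lengths $\ell_k$, each a multiple of $h_k$, put
$$\Lambda_k=\sum_{j\ge k}(\ell_j+10h_{j-1}),\qquad J_k^+=(\Lambda_{k+1},\Lambda_k].$$
Let $J_k$ be the arc of length $\ell_k$ centered in $J_k^+$, divided into *cells* of width $h_k$. Then $J_k-\delta$ lies in $J_k^+$, up to endpoints, for $|\delta|\le5h_{k-1}$. We use only $k\ge k_0$, with $k_0$ so large that $\Lambda_{k_0}\le1/4$.

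We also use two elementary facts. First, the values of $f$ on a Borel set can be transferred, with their distribution preserved, to any Borel set of the same measure. Second, a nonconstant density that is monotone on $(1/4,1)$ is aperiodic. Indeed, if it had a period $t\le1/2$, it would be constant on some interval $[x,x+t]$, and hence almost everywhere.

**Proof of Proposition 2.** Each of (c) and (d) implies (b). Lemma 1 and Proposition 1, with $R$ uniform, show that (b) implies (a). So assume (a), and take $\lambda=2$ in (5).

*Step 1: the patterns.* Since $b$ is monotone, (2) gives $\sum\beta_k/n_k<\infty$. Choose $1\ge a_k\downarrow0$ so slowly that $\sum\beta_k/(n_ka_k^4)<\infty$. Put
$$m_k=\lceil\beta_k/(n_ka_k^3h_k)\rceil,\qquad\ell_k=m_kh_k .$$
Then $\ell_k\ge n_k^{-1/2}$, so $h_{k-1}=o(\ell_k)$, $m_k\to\infty$, and $\ell_k\sim\beta_k/(n_ka_k^3)$. Hence
$$\sum\ell_k<\infty,\qquad\ell_k=o(a_k),\qquad n_k\ell_ka_k^2\ge\beta_k/a_k. \tag{8}$$

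For large $k$ there are signs $s_1,\ldots,s_{m_k}$ such that $S_r=\sum_is_is_{i+r}$ satisfies $|S_r|\le m_k/10$ for every $r\ne0$. Random signs will do, as in Moon and Moser (1968): for fixed $r$ the products are independent signs, so by Hoeffding's inequality each $r$ fails with probability at most $2e^{-m_k/200}$.

Let $\sigma_k$ equal $s_i$ on the left half of the $i$th cell of $J_k$, $-s_i$ on its right half, and 0 off $J_k$. Then $\int\sigma_k=0$. For $|\delta|\le5h_{k-1}$,
$$C_k(\delta)\equiv\int\sigma_k(x+\delta)\sigma_k(x)\,dx=\sum_rS_r\,\chi(\delta-rh_k),$$
where $\chi$ is the autocorrelation of the pattern in one cell. It satisfies $|\chi(t)|\le(h_k-|t|)^+$, and $\chi(t)=h_k-3|t|$ for $|t|\le h_k/2$. Consequently
$$C_k(\delta)\ge\ell_k/2\ \text{ for }|\delta|\le h_k/8,\qquad|C_k(\delta)|\le\ell_k/10\ \text{ for }2h_k<|\delta|\le5h_{k-1}. \tag{9}$$

*Step 2: a sufficient condition.* We claim that an aperiodic $g$ attains $b$ if there is a constant $C$ such that, for all large $k$,
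$$g\le C\text{ on }J_k^+\qquad\text{and}\qquad\int_{J_k^+}|g-\bar g_k-a_k'\sigma_k|\le a_k'\ell_k/10 \tag{10}$$
for some constants $\bar g_k$ and $a_k'\ge a_k$.

Under (10), $\mathrm E\,\sigma_k(Z_1+\delta)$ is within $a_k'\ell_k/10$ of $a_k'C_k(\delta)$. By (9), it is at least $0.4a_k'\ell_k$ in the range of (6) and at most $0.2a_k'\ell_k$ in the range of (7). Take
$$A_{k,n}=\Big\{z:\sum_{l\le n}\sigma_k(z_l)\ge0.3\,na_k'\ell_k\Big\}.$$
The variables $\sigma_k(Z_l+\delta)$ are bounded by 1 and have variance at most $C\ell_k$. By Bernstein's inequality, the probabilities in (6) and (7) are at most $\exp(-cna_k^2\ell_k)$, where $c>0$ depends only on $C$. By (8), for large $k$ and $n\ge n_k$ this is at most
$$\exp(-2\beta_kn/n_k)\le h_k\,n_k/(\beta_kn).$$
So Lemma 3 applies with $\eta_k=1/\beta_k$.

*Step 3: proof of (c).* Choose $y_-<y_+$ in the essential range of the given density $f$. Put $a'=(y_+-y_-)/2$ and $\bar g=(y_++y_-)/2$. The sets $H_\pm=\{|f-y_\pm|\le a'/20\}$ are disjoint and have positive measure. Take $k_0$ so large that $\Lambda_{k_0}$ is less than both measures.

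Transfer values of $f$ from part of $H_+$ to $\bigcup_{k\ge k_0}\{\sigma_k=1\}$, and from part of $H_-$ to the rest of $(0,\Lambda_{k_0}]$. Arrange all remaining values in nonincreasing order on $(\Lambda_{k_0},1)$. The resulting rearrangement $g$ is aperiodic and is bounded on $(0,\Lambda_{k_0}]$. Moreover,
$$\int_{J_k^+}|g-\bar g-a'\sigma_k|\le a'\ell_k/20+20a'h_{k-1}.$$
So (10) holds for large $k$.

*Step 4: proof of (d).* Convolve $\sigma_k$ with a narrow smooth kernel. This gives a smooth $\tilde\sigma_k$, supported in the interior of $J_k^+$, with $|\tilde\sigma_k|\le1$, $\int\tilde\sigma_k=0$, and $\int|\tilde\sigma_k-\sigma_k|\le\ell_k/20$. Put
$$g(x)=\phi(x)+\sum_{k\ge k_0}a_k\{\tilde\sigma_k(x)+\tilde\sigma_k(-x)\}.$$
The supports are disjoint and accumulate only at 0, and $a_k\downarrow0$. So $g$ is symmetric, continuous, smooth away from 0, and within $a_{k_0}$ of $\phi$. For large $k_0$ it is a positive density with nonzero first trigonometric moment, and is therefore aperiodic.

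Let $\bar g_k$ be the value of $\phi$ at the center of $J_k$. By (8), $\int_{J_k^+}|\phi-\bar g_k|=O(\ell_k^2)=o(a_k\ell_k)$. So (10) holds with $a_k'=a_k$. ■

## 5 Hyper-Efficiency With Singularities of Infinite Entropy

When $D(f)=\infty$, the budget $\bar D$ of Lemma 2 is replaced by $G$. Roughly speaking, a sample of size $N$ can rely only on those heights of $f$ that it is nearly certain to visit. Define
$$\rho=\rho(b,f)=\sup_{K\ge1}\ \limsup_{N\to\infty}\frac{B(N)}{G(N/K)} .$$

**Proposition 3** *Suppose $D(f)=\infty$.*

*(a) If $\rho>1$, no rearrangement of $f$ (including $f$ itself) attains $b$.*

*(b) If $\rho<1$, some rearrangement of $f$ attains $b$.*

No regularity is assumed of $f$, and only monotonicity of $b$.

**Proof of (a).** Suppose a rearrangement $g$ attains $b$, and fix $K\ge1$ and $0<p<1$. Let $Z$ have density $g$. On an enlarged probability space, take a uniform $U$ with $\log^+g(Z)=Q(U)$. For $N\ge2K$, let $g_N$ be the conditional density of $Z$ given $U>K/N$. Then $g_N\le g/(1-K/N)$, so
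$$D(g_N)\le\frac{G(N/K)}{1-K/N}-\log(1-K/N)=(1+o(1))\,G(N/K).$$
Also $g_N^{\otimes n}\le e^{2K}g^{\otimes n}$ for $n\le N$.

By Lemma 1, there are estimators and an $n_0$ such that, under $g$, the error exceeds $e^{-b_n}$ with probability at most $(1-p)e^{-2K}$ for all $n\ge n_0$. Under $g_N$, the same estimators succeed with probability at least $p$ for $n_0\le n\le N$. Here $n_0$ does not depend on $N$. Apply Lemma 2 to the location family of $g_N$, with $R$ uniform and $M$ large. Since $G(N/K)\to\infty$, it gives
$$\limsup_N B(N)/G(N/K)\le1/p_M .$$
Letting $M\to\infty$ and $p\to1$ shows that $\rho\le1$. ■

**Proof of (b).** By Proposition 2 we may assume $B(N)\to\infty$. We may also assume $f=f^*$. Choose $\gamma\in(0,1)$ so that $\tau=1-\gamma$ satisfies $\rho<\tau^5$. Take $\lambda=1+\gamma$ in (5), and put
$$d_k=\tau^{-3}\Delta_k/n_k .$$
All statements below are for large $k$. Note that $\Delta_k\ge\sqrt{n_k}-\sqrt{n_{k-1}}$, which grows geometrically.

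*Step 1: allotting heights to the patterns.* The ratio $(b_{n_{j+1}}-b_{n_j})/n_j$ lies between $B(n_{j+1})-B(n_j)$ and $n_{j+1}/n_j$ times this difference. Since $n_{j+1}/n_j\to1+\gamma<1/\tau$, we have $\sum d_j=\infty$ and
$$\sum_{j\le k}d_j\le\tau^{-4}B(n_{k+1})+O(1).$$
Define $v_k\downarrow0$ by $\tau\int_{v_k}^1Q=\sum_{j\le k}d_j$. For each fixed $K$, eventually
$$G(1/v_k)\le\tau^{-5}B(n_{k+1})+O(1)<G(n_{k+1}/K).$$
It follows that $n_kv_k\to\infty$.

Choose $1\le\omega_k\to\infty$ with $|\omega_{k+1}-\omega_k|\le1$ and $\omega_k=o(n_kv_k)$. Then
$$r_k\equiv\sum_{j\ge k}\omega_j/n_j=O(\omega_k/n_k),$$
so $r_k\le\gamma v_k$. Put
$$t_k=n_kd_k/\omega_k,\qquad u_k=\tau v_k+r_{k+1}.$$
Then $u_k\downarrow0$, $t_k\to\infty$, and $t_k=o(\beta_k)$. We claim that
$$\int_{u_k}^{u_{k-1}}\min(Q,t_k)\ge d_k. \tag{11}$$

To see this, split the interval at $\tau v_k+r_k$, which is at most $v_k$. If $Q(v_k)\ge t_k$, the left part, of length $\omega_k/n_k$, contributes $d_k$. Otherwise, write points of the right part as $u=\tau v+r_k$ with $v_k<v\le v_{k-1}$. Then $u\le v$ and $Q(v)<t_k$, so $\min(Q(u),t_k)\ge Q(v)$. The right part therefore contributes at least $\tau\int_{v_k}^{v_{k-1}}Q=d_k$. This proves (11).

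Choose an interval $I_k\subset(u_k,u_{k-1}]$ over which the integral in (11) equals $d_k$, and let $p_k$ be its length. The sets $E^{(k)}=F^{-1}(I_k)$ are disjoint, and
$$\int_{E^{(k)}}f=p_k,\qquad\int_{E^{(k)}}f\min(\log f,t_k)=d_k .$$
Since $\inf_{I_k}\min(Q,t_k)\to\infty$, we have $f>2$ on $E^{(k)}$ and
$$\sum p_k\le1,\qquad p_k\ge d_k/t_k\ge1/n_k,\qquad p_k=o(d_k). \tag{12}$$

*Step 2: scattering the heights.* Fix $k$ and drop it from $h_k$, $t_k$, $p_k$ and $d_k$. Both $e^t$ and $1/p$ are $h^{-o(1)}$ as $k\to\infty$.

On $E^{(k)}$, the integer-valued function $q=\lfloor\min(f,e^t)\rfloor$ takes at most $e^t$ values. Cut each of its level sets into pieces of $f$-probability $qh/2$, with at most one lighter piece left over. Call the pieces $E_i$, their probabilities $\pi_i$, and their values $q_i$. Since $f\ge q_i$ on $E_i$, each piece has Lebesgue measure at most $h/2$. Also,
$$d-p\log2\le\sum_i\pi_i\log q_i\le d. \tag{13}$$

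Give piece $i$ its own block of $q_i$ consecutive cells. The blocks, laid end to end, form $J_k$, and
$$\ell_k=h\sum_iq_i\le2p+e^{2t}h\le3p .$$
So the $\ell_k$ are summable, as the layout requires. Number the cells of $J_k$ consecutively. We claim that one cell $c_i$ can be chosen in each block so that
$$Y_s\equiv\sum_{i,j}\pi_i\,q_j\,I[c_j=c_i+s]\le2p\qquad\text{for every integer }s\ne0. \tag{14}$$

Choose the $c_i$ independently and uniformly in their blocks. Given $c_i$, at most one block $j\ne i$ contains the cell $c_i+s$, and $c_j$ is that cell with probability $1/q_j$. Hence $\mathrm EY_s\le p$. Each $c_i$ enters at most two nonzero terms, each at most $e^{2t}h/2$, so changing $c_i$ changes $Y_s$ by at most $e^{2t}h$. There are at most $1/h$ blocks.

The inequality of McDiarmid (1989) says that a function of $m$ independent variables, each of which can change it by at most $a$, exceeds its mean by $x$ with probability at most $\exp\{-2x^2/(ma^2)\}$. Thus
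$$P(Y_s>2p)\le\exp\{-2p^2/(e^{4t}h)\}=\exp(-h^{-1+o(1)}).$$
Only $|s|<1/h$ matters, so a union bound proves the claim.

Now define $g$. For each $k\ge k_0$, transfer the values of $f$ on each piece $E_i$ to an interval of the same measure centered in cell $c_i$. Fill the rest of $(0,\Lambda_{k_0}]$ with values from $\{f\le2\}$, a set of measure at least $1/2$. Arrange all remaining values in nonincreasing order on $(\Lambda_{k_0},1)$. Then $g$ is an aperiodic rearrangement of $f$.

*Step 3: the tests.* Again fix $k$. Let $w=\log q_i$ on cell $c_i$, let $w=0$ off the chosen cells of $J_k$, and put
$$A_{k,n}=\Big\{z:\sum_{l\le n}w(z_l)\ge\tau nd\Big\}.$$

Suppose $|\delta|\le h/8$. Then $w(Z_1+\delta)\ge V$, where $V=\log q_i$ if $Z_1$ falls in the interval holding piece $i$, and $V=0$ if it falls in none of these intervals. By (12) and (13), $\mathrm EV\ge(1-\gamma/2)d$ and $\mathrm EV^2\le td$. Chebyshev's inequality gives
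$$P(Z^n+\delta\notin A_{k,n})\le\frac{4t}{\gamma^2nd}=\frac{4}{\gamma^2\omega_k}\,\frac{n_k}{n}.$$

Next suppose $2h<|\delta|\le5h_{k-1}$. We have
$$\mathrm E\,e^{w(Z_1+\delta)}\le1+\sum_jq_j\,P(Z_1+\delta\in\text{cell }c_j).$$
Only values $Z_1\in J_k^+$ contribute to the sum. The part of $J_k^+$ filled with values at most 2 contributes at most $2h\sum_jq_j\le6p$. If $Z_1$ is in cell $c_i$ and $Z_1+\delta$ is in cell $c_j$, then $c_j-c_i$ is $\lfloor\delta/h\rfloor$ or $\lfloor\delta/h\rfloor+1$, and neither is zero. So by (14) the pieces contribute at most $4p$. Markov's inequality and (12) now give
$$P(Z^n+\delta\in A_{k,n})\le e^{-n(\tau d-10p)}\le e^{-\tau^2nd}=\exp\Big(-\frac{\Delta_kn}{\tau n_k}\Big).$$
Since $1/\tau\ge1+\gamma$ and $n\ge n_k$, this is at most
$$e^{-\Delta_k}\exp(-\gamma\Delta_kn/n_k)\le\frac{h_k}{h_{k-1}}\,\frac{1}{\gamma\Delta_k}\,\frac{n_k}{n}.$$

Thus (6) and (7) hold with $\eta_k=\max\{4/(\gamma^2\omega_k),\,1/(\gamma\Delta_k)\}\to0$. Lemma 3 completes the proof. ■

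## 6 Consequences and Examples

**Corollary 1** *Let $f$ be any density on the circle.*

*(a) Some rearrangement of $f$ attains a sequence violating (2) if and only if $D(f)=\infty$.*

*(b) Let $c^*=\liminf_{s\to\infty}G(s)/\log s$. The rate $e^{-cn}$ is attained by some rearrangement of $f$ if $0<c<c^*$, and by none if $c>c^*$.*

**Proof.** If $D(f)<\infty$, then $c^*=0$ and both parts follow from Proposition 2. So suppose $D(f)=\infty$. For (a), choose $b$ in (1) so that $B(N)=G(\sqrt N)^{1/2}$. Then $B$ is unbounded and $\rho=0$. For (b), the sequence $b_n=cn$ has $B(N)\sim c\log N$, so $\rho=c/c^*$. Apply Proposition 3 in each case. ■

The densities proportional to $\|x\|^{-\alpha}$, $0<\alpha<1$, have finite entropy. Although their own rates $n^{-1/(1-\alpha)}$ improve with $\alpha$, the set of rates attainable by their rearrangements is the same for every $\alpha$. It is also the same as for a von Mises density.

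The heights begin to matter at the edge $\alpha=1$. Let $f$ be a nonincreasing function of $\|x\|$ with
$$f(x)\sim\frac{C}{\|x\|\,\log^{r}(1/\|x\|)}\qquad(x\to0),$$
where $r>1$. Then $P(\|Z_1\|\le x)\sim2C(r-1)^{-1}\log^{1-r}(1/x)$ and $\log f(x)\sim\log(1/\|x\|)$. Hence
$$Q(u)\sim\Big\{\frac{2C}{(r-1)u}\Big\}^{1/(r-1)}\qquad(u\to0).$$
Table 1 follows. For its last row, $G(s)$ is asymptotic to a multiple of $s^{(2-r)/(r-1)}$. So $\rho$ is either 0 or $\infty$, and by (1) it is 0 exactly when $b_n=o(n^{1/(r-1)})$.

Table 1: Rates $e^{-b_n}$ attainable by some rearrangement

| Density | Attainable | Not attainable |
|---|---|---|
| von Mises, $\kappa>0$ | $\sum b_n/n^2<\infty$ | all others |
| power singularity, $0<\alpha<1$ | $\sum b_n/n^2<\infty$ | all others |
| $\alpha=1$, $r>2$ | $\sum b_n/n^2<\infty$ | all others |
| $\alpha=1$, $r=2$ | $b_n=cn$ with $c<2C$ | $b_n=cn$ with $c>2C$ |
| $\alpha=1$, $1<r<2$ | $b_n=o(n^{1/(r-1)})$ | all others |

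When $r=2$, the unimodal density itself attains no exponential rate. For $\delta=3e^{-cn}$, the total variation distance between $f$ and $f(\cdot-\delta)$ is at most $P(\|Z_1\|\le\delta)=O(1/n)$. Samples of size $n$ under $\mu=0$ and $\mu=\delta$ can therefore be coupled to coincide with probability bounded away from zero. An exponential rate here requires both the heights and their scattering.

## 7 Conclusion

The examples of Nordman, Vardeman, and Bingham (2009) get their speed from singularities, but every rate they attain is also available to a continuous density. A singularity enlarges the set of attainable rates exactly when it makes the entropy infinite. Beyond that point, Proposition 3 measures the gain.

Some limits of these results should be noted. Our densities depend on the target rate and oscillate very rapidly near one point, so they mark the extent of the phenomenon and are not proposed as models for data. Attaining a rate is an upper bound on the posterior's spread, and we assert no limit distribution. Finally, Proposition 3 does not decide the case $\rho=1$, which includes $c=c^*$ in Corollary 1 when $0<c^*<\infty$.
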